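# Unbiased Empirical Bayes Estimates that Dominate Least Squares in Covariance for Randomized Non-Orthogonal Gaussian Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators for cross-classified data reduce a chosen total risk, at the price of bias and of larger risk for some contrasts. We show that least squares can be improved without paying this price if the design is non-orthogonal and the level labels are assigned at random. The model is a connected additive Gaussian layout with fixed effects, known error variance and at least four levels per factor. Expectations include the randomization.

An unbiased estimator of the effects with smaller covariance matrix than least squares at every parameter value exists if and only if the design is not orthogonal. In a non-orthogonal two-way table, every contrast and every cell mean is strictly improved. For sufficiently large layouts, a rescaled empirical Best Linear Unbiased Predictor has the same properties. Under a growth condition on the largest eigenvalue of the least squares covariance, it is also asymptotically minimax for each individual effect, among all estimators and adaptively over products of balls. The gain in efficiency can be unbounded.

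## 1. Introduction

Let $y_{ij}$ be the average of the $K_{ij}$ observations in a nonempty cell of a two-way table, and suppose that

$$y_{ij}\sim N(\mu+\alpha_i+\beta_j,\ \sigma^2/K_{ij})$$

independently, with nonrandom effects. With equal counts, James–Stein estimators achieve two goals together. They dominate least squares in finite samples, and they asymptotically match the best linear shrinkage rule chosen by an oracle.

Weinstein (2015) studied how much of this survives with unequal counts. For the one-way layout he attained both goals, after restoring symmetry by regarding the sampling variances as part of the data. For the two-way layout he tuned the Best Linear Unbiased Predictor (BLUP) by an unbiased risk estimate, which addresses the asymptotic goal only. That approach was developed by Brown, Mukherjee and Weinstein (2018), and by Cheng, Ho and Schorfheide (2025) for sparse tables.

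Each of these estimators is tied to one compound loss. In an unbalanced table the choice matters: cells may be weighted equally or by their counts, and empty cells may or may not be included. Moreover, a guarantee on the total says little to someone who cares about one treatment or one comparison. One would like an estimator that beats least squares for all linear functions at once, and so for all quadratic losses. For a fixed design this is impossible, because the least squares estimator of a single linear function is admissible. See Brown (1975) on the limits of improvement under several losses.

We obtain such an estimator by regarding the whole table of counts as part of the data. We assume that its distribution is unchanged by relabeling the levels of a factor. This holds when the labels are randomized, and also when the counts are i.i.d. The effects remain fixed and arbitrary. For connected additive Gaussian layouts with $k\ge2$ factors, known $\sigma^2$ and at least four levels per factor, we prove the following.

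1. Least squares for the effects is dominated in covariance by an exactly unbiased estimator if and only if some pair of factors has non-proportional frequencies (Theorem 3.1). For orthogonal designs, allowing bias does not help.
2. Once each factor has sufficiently many levels, a rescaled empirical BLUP is exactly unbiased and has no larger covariance than least squares. The threshold depends only on $k$, and there is no condition on the counts or on the size of the effects (Theorem 5.1).
3. Under a growth condition on the design, the same estimator attains the asymptotic minimax risk, including the constant, for each individual effect over products of balls (Theorem 5.3). With mild further restrictions this extends to pairwise comparisons and cell means. Its variance can stay bounded while that of least squares diverges (Example 5.4).

The closest earlier work is the ancillarity paradox of Brown (1990), which builds on Baranchik (1973): with random regressors, the usual estimator of the intercept is inadmissible. Shaffer (1991) examined the Gauss–Markov theorem for random regressors. Spiess (2017) gave an unbiased improvement for the coefficients of an exogenous treatment by shrinking those of three or more normal controls. In the recovery of interblock information (Yates, 1940; Stein, 1966; Brown and Cohen, 1974), treatment contrasts are improved by modeling the block effects as random.

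These shrinkage constructions use a nuisance part of the parameter to improve the remaining part. Here every effect is both a target and a control for the others, including the others of its own factor. The errors of the adjustments can then reinforce each other, and they have to be controlled in every direction. To our knowledge, neither the characterization in item 1 nor the combination of items 2 and 3 has been obtained before.

Section 2 describes the model. Section 3 proves the characterization. Section 4 constructs the empirical Bayes estimator, and Section 5 gives its risk properties. Section 6 treats random designs without symmetry. The longer proofs are in the Appendix.

## 2. Model Setup and Averages over the Design

There are $k\ge2$ factors, and factor $f$ has $r_f\ge4$ levels. Put $p_f=r_f-1$ and $p=\min_fp_f$. Let $V_f\subset\mathbb R^{r_f}$ consist of the vectors with zero sum, let $V=\bigoplus_fV_f$, and let $P_f$ be the orthogonal projection on $V_f$. We observe

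$$y_t=\mu+\sum_{f=1}^k\theta_{f,i_f(t)}+e_t,\qquad e_t\overset{iid}{\sim}N(0,\sigma^2),\qquad 1\le t\le N. \tag{2.1}$$

Here $i_f(t)$ is the level of factor $f$ in observation $t$, the parameters $\mu\in\mathbb R$ and $\theta\in V$ are nonrandom, and $\sigma^2$ is known. Cells may be empty. We assume that the design is *connected*, meaning that $(\mu,\theta)$ is identifiable.

The design is *randomized*. It is obtained from a fixed base design by relabeling the levels with independent uniform permutations $\pi=(\pi_1,\dots,\pi_k)$, independently of the errors. Expectations and variances include $\pi$ unless we condition on it. Any law of the counts that is invariant under relabeling reduces to this case on conditioning on the unlabeled design, provided that design is connected.

Let $(\hat\mu,X)$ be the least squares estimator of $(\mu,\theta)$. Let $\Omega$ be its covariance under the base design, $\Sigma$ the block belonging to $X$, and $\lambda_1$ the largest eigenvalue of $\Sigma$. The permutations act on $\mathbb R\oplus V$ and fix the first coordinate, which has index $0$. Writing $M_\pi=\pi M\pi^\top$ for any matrix $M$, we have

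$$(\hat\mu,X)\mid\pi\ \sim\ N\big((\mu,\theta),\ \Omega_\pi\big).$$

A linear function of the parameters is written $\psi=c_0\mu+c^\top\theta$ with $c\in V$, and we put $\tilde c=(c_0,c)$. The single effect $\theta_{f,i}$ corresponds to $c=u_{fi}$, the projection of the $i$-th coordinate vector on $V_f$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $n_f$ be the vector of level totals of factor $f$, and $n_{fg}$ the table of joint counts of $f$ and $g$. The two factors are *orthogonal* if $n_{fg}=n_fn_g^\top/N$, that is, if their frequencies are proportional. The design is orthogonal if every pair of factors is. The off-diagonal blocks of $\Sigma^{-1}$ are $\sigma^{-2}(n_{fg}-n_fn_g^\top/N)$. Therefore

$$f\text{ is orthogonal to all other factors}\iff\Sigma_{fg}=0\text{ for all }g\ne f. \tag{2.2}$$

We will adjust least squares by means of matrices in

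$$\mathcal H=\{H:V\to V\ \text{ linear}:\ u_{fi}^\top Hu_{fi}=0\text{ for all }f,i\}.$$

In the original coordinates these are the matrices with doubly centered blocks and zero diagonal. Thus each effect is adjusted using only the other effects. Matrices on $V$ are extended by zero to $\mathbb R\oplus V$, and $M^\circ$ denotes the Frobenius projection of $M$ on $\mathcal H$. The space $\mathcal H$ is stable under $H\mapsto H_\pi$ and under left or right multiplication by any $P_f$.

For a given $c\in V$, define the semi-inner product and seminorms

$$\langle A,B\rangle=\sum_f\frac{|c_f|^2}{p_f}\operatorname{tr}(P_fAB^\top),\qquad \|A\|_M^2=\langle AM,A\rangle\quad(M\succeq0).$$

Their dependence on $c$ is suppressed. Note that $\langle H,M\rangle=\langle H,M^\circ\rangle$ for $H\in\mathcal H$. For $x\in V$ put

$$\Gamma_x=\sum_f\frac{|x_f|^2}{p_f}P_f,\qquad \omega(c,x)=\max_f\frac{|c_f^\top x_f|}{|c_f|\,|x_f|}\le1,$$

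with $0/0=0$. Finally, define $\eta$ by $1+\eta=p^2/\{(p+1)(p-2)\}$.

**Lemma 2.1.** *Let $H\in\mathcal H$, let $M$ be any matrix on $\mathbb R\oplus V$, and let $x,x'\in V$.*

*(a) $E\,\tilde c^\top M_\pi\tilde c=c_0^2M_{00}+\sum_f|c_f|^2\operatorname{tr}(M_{ff})/p_f$.*

*(b) $EH_\pi=0$, and $E[(\tilde c^\top M_\pi x')(c^\top H_\pi x)]=E[(c^\top M^\circ_\pi x')(c^\top H_\pi x)]$.*

*(c) $E(c^\top H_\pi x)^2\le(1+\eta)\{1+\omega(c,x)^2\}\|H\|_{\Gamma_x}^2$. If all diagonal blocks of $H$ vanish, $\eta$ may be replaced by $0$. If $c=u_{fi}$, then $\omega(c,x)$ may be replaced by $0$.*

In particular, $\operatorname{Var}(c^\top X)=\|I\|_\Sigma^2$.

The law of $X$ depends on $\pi$, so a tuning parameter estimated from $X$ would generally introduce bias. We avoid this by adding noise until the covariance no longer depends on the design. Put $\lambda=3\lambda_1$. Given the design and the data, draw $W\sim N(0,\lambda I-\Sigma_\pi)$ in $V$, and set

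$$Y=X+W,\qquad \widetilde X=X-\Sigma_\pi(\lambda I-\Sigma_\pi)^{-1}W. \tag{2.3}$$

This is a version of the usual Gaussian splitting device (see Rasines and Young, 2023). Computing covariances gives three facts.

* $Y\sim N(\theta,\lambda I)$, and $Y$ is independent of $(\pi,\widetilde X)$.
* Given $\pi$, $\widetilde X$ is normal with mean $\theta$ and covariance $\Sigma_\pi+\Sigma_\pi^2(\lambda I-\Sigma_\pi)^{-1}\preceq\frac32\Sigma_\pi$.
* Let $Z=c_0\hat\mu+c^\top X-\psi$ be the least squares error. Given $\pi$, its covariance with each of $x^\top Y$ and $x^\top\widetilde X$ is $\tilde c^\top\Omega_\pi x$.

Hence Stein's (1981) identity gives, for weakly differentiable $G=G(\pi,Y,\widetilde X)$ with finite second moment and integrable gradient,

$$E(Z+G)^2-EZ^2=E\big[\,2\tilde c^\top\Omega_\pi(\nabla_YG+\nabla_{\widetilde X}G)+G^2\,\big]. \tag{2.4}$$

Our estimators are averaged over $W$, an operation denoted by $E_W$. They are therefore nonrandomized. This averaging preserves the mean and does not increase any variance.

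## 3. A Stein-Type Estimator and the Orthogonal Case

Let $\Sigma^\times\in\mathcal H$ be $\Sigma$ with its diagonal blocks set to zero. Define

$$\hat\theta^S=X-\Sigma^\times_\pi E_W\phi(Y),\qquad \phi_g(y)=\frac{p_g-2}{2}\,\frac{y_g}{|y_g|^2}.$$

**Theorem 3.1.** *Consider a connected randomized design with all $r_f\ge4$.*

*(a) The estimator $\hat\theta^S$ is unbiased. For all $(\mu,\theta)$ and all $(c_0,c)$,*

$$\operatorname{Var}(c_0\hat\mu+c^\top\hat\theta^S)\le\operatorname{Var}(c_0\hat\mu+c^\top X)-\sum_{f\ne g}\frac{(p_g-2)^2\,|c_f|^2\,\|\Sigma_{fg}\|_F^2}{2p_fp_g\,(|\theta_g|^2+\lambda p_g)}.$$

*The sum is positive whenever $c_f\neq0$ for a factor $f$ that is not orthogonal to all the others.*

*(b) Suppose the design is orthogonal. If a $V$-valued estimator $\hat\theta$, biased or not, satisfies $E(c^\top\hat\theta-c^\top\theta)^2\le\operatorname{Var}(c^\top X)$ for all $c$ and all $(\mu,\theta)$, then $\hat\theta=X$ almost surely.*

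**Remark.** In a non-orthogonal two-way table, the improvement is strict for every linear function except the multiples of $\mu$. This includes the means of the empty cells.

*Proof of Theorem 3.1.* (a) Unbiasedness follows from $E\Sigma_\pi^\times=0$ and the independence of $Y$ and $\pi$. Apply (2.4) to $G=-c^\top\Sigma_\pi^\times\phi(Y)$, which is allowed because $p_g\ge3$. The Jacobian $J_g$ of $\phi_g$ on $V_g$ has trace $2|\phi_g|^2$, and

$$\tilde c^\top\Omega_\pi\nabla_YG=-\sum_{f\ne g}\ \sum_{h=0}^kc_f^\top(\Sigma_\pi)_{fg}\,J_g\,(\Omega_\pi)_{gh}\,c_h.$$

Condition on $Y$. A term with $h\ne f$ involves $\pi_f$ only through $\pi_f^\top c_f$, so it has mean zero. For $h=f$, averaging over $\pi_f$ and then over $\pi_g$ gives $|c_f|^2\|\Sigma_{fg}\|_F^2\operatorname{tr}(J_g)/(p_fp_g)$.

The first term in (2.4) therefore has conditional mean $-4\|\Sigma^\times\|^2_{\Gamma_{\phi(Y)}}$. By Lemma 2.1(c), the second has conditional mean at most $2\|\Sigma^\times\|^2_{\Gamma_{\phi(Y)}}$. The bound follows from $E|Y_g|^{-2}\ge(|\theta_g|^2+\lambda p_g)^{-1}$, and positivity follows from (2.2).

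(b) Take $\psi=\theta_{f,i}-\theta_{f,j}$. By orthogonality its least squares estimator is the difference of two level averages. Its error is $Z=\bar e_i-\bar e_j$, where the averages are over $m_i,m_j\ge1$ observations and these numbers depend on $\pi$. If $D$ is the competitor minus the least squares estimator, then $ED^2\le-2E[DZ]$.

Starting from any parameter value, add $t_1$ to all means at level $i$ and $t_2$ to all means at level $j$. With $b_\pi(t)=E_t[D\mid\pi]$, differentiation of the likelihood gives

$$E_t[DZ\mid\pi]=\sigma^2(m_i^{-1}\partial_1-m_j^{-1}\partial_2)\,b_\pi(t).$$

For a smooth compactly supported $g$ on $\mathbb R^2$, integration by parts yields

$$\int g^2E_tD^2\,dt\le4\sqrt2\,\sigma^2\int|g|\,|\nabla g|\,(E_tD^2)^{1/2}dt.$$

By Cauchy–Schwarz, $\int g^2E_tD^2\,dt\le32\sigma^4\int|\nabla g|^2dt$. In the plane, logarithmic cutoffs make the right side arbitrarily small with $g=1$ on the unit disc, as in the recurrence argument of Brown (1971). Thus $E_tD^2=0$ for some $t$. The distributions in the model are mutually absolutely continuous, so $D=0$ almost surely. Since these differences span $V$, the claim follows. □

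## 4. Rescaled Empirical Bayes Estimates

Theorem 3.1 says when an improvement exists. To find how large it can be, we turn to the exchangeable prior of Lindley and Smith (1972), which gives the effects of factor $f$ a common variance $\gamma_f>0$. With $\Gamma=\sum_f\gamma_fP_f$, the BLUP of the centered effects is $\Gamma(\Sigma_\pi+\Gamma)^{-1}X$.

The BLUP is biased for fixed $\theta$, whereas $(I+H_\pi)X$ is unbiased for every $H\in\mathcal H$. Let $H(\Gamma)$ be the unique minimizer over $\mathcal H$ of the Bayes risk

$$\operatorname{tr}\{(I+H)\Sigma(I+H)^\top+H\Gamma H^\top\}.$$

It solves the linear equations

$$\{\Sigma+H(\Sigma+\Gamma)\}^\circ=0. \tag{4.1}$$

Among matrices on $V$, the orthogonal complement of $\mathcal H$ is spanned by the $u_{fi}u_{fi}^\top$, and it contains $\Gamma$. Hence (4.1) says that

$$I+H(\Gamma)=PD\,\Gamma(\Sigma+\Gamma)^{-1},\qquad P=\textstyle\sum_fP_f,$$

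for a diagonal matrix $D$. In words, each coordinate of the BLUP is multiplied by a constant and the result is recentered. The constants give each $X_{f,i}$ the same weight in its own estimate that it has under the centering projection $P$. Related corrections appear as deregressed breeding values (Garrick, Taylor and Fernando, 2009) and as debiased penalized estimates (Zhang and Zhang, 2014).

By (4.1), the same $H(\Gamma)$ attains the following minimum for every $c$:

$$v(c;\Gamma)=\min_{H\in\mathcal H}\big\{\|I+H\|_\Sigma^2+\|H\|_\Gamma^2\big\}. \tag{4.2}$$

This is our oracle benchmark. The oracle's saving over least squares is

$$q(\Gamma)=\|I\|_\Sigma^2-v(c;\Gamma)=\max_{H\in\mathcal H}\{-2\langle H,\Sigma\rangle-\|H\|^2_{\Sigma+\Gamma}\}=\|H(\Gamma)\|_{\Sigma+\Gamma}^2=-\langle H(\Gamma),\Sigma\rangle. \tag{4.3}$$

The two variational formulas show that, for $t\ge1$,

$$\Gamma'\preceq t\Gamma\quad\Longrightarrow\quad v(c;\Gamma')\le t\,v(c;\Gamma)\quad\text{and}\quad q(\Gamma')\ge q(\Gamma)/t. \tag{4.4}$$

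To see why the oracle is compatible with domination in every direction, put $H=H(\Gamma)$. Then (4.3) gives

$$\operatorname{Var}\{c^\top(I+H_\pi)X\}-\operatorname{Var}(c^\top X)=-\|H\|_\Sigma^2-2\|H\|_\Gamma^2+E(c^\top H_\pi\theta)^2.$$

Even when $c$ is aligned with $\theta$, Lemma 2.1(c) bounds the last term by $2(1+\eta)\|H\|_{\Gamma_\theta}^2$. The two factors of $2$ match, so a slight overestimate of $\Gamma_\theta$ is enough.

**Definition 4.1** (Rescaled empirical BLUP). Let $30k/\sqrt p\le\varepsilon\le1/2$ and $\kappa=30k/(\varepsilon\sqrt p)$. With $Y$ and $\widetilde X$ as in (2.3), put

$$\hat\gamma_g=(1+\varepsilon)\Big\{\Big(\frac{|Y_g|^2}{p_g}-\lambda\Big)_++\kappa\lambda\Big\},\qquad\widehat\Gamma=\sum_g\hat\gamma_gP_g,$$

$$\hat\theta^R=X+E_W\big[H(\widehat\Gamma)_\pi\widetilde X\big].$$

The matrix $H(\Gamma)_\pi$ solves (4.1) with $\Sigma_\pi$ in place of $\Sigma$. Thus $\hat\theta^R$, like $\hat\theta^S$, depends on $\pi$ only through the observed design.

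## 5. Risk Properties of the Rescaled Estimator

The first two results are nonasymptotic. Write $\bar\Gamma=(1+\varepsilon)(\Gamma_\theta+\kappa\lambda I)$.

**Theorem 5.1.** *Consider any connected randomized design with $p\ge3600k^2$, and any $\varepsilon$ allowed in Definition 4.1. Then $\hat\theta^R$ is unbiased, and for all $(\mu,\theta)$ and all $(c_0,c)$,*

$$\operatorname{Var}(c_0\hat\mu+c^\top\hat\theta^R)\le\operatorname{Var}(c_0\hat\mu+c^\top X)-\frac\varepsilon2\,q(\bar\Gamma).$$

*Here $q(\bar\Gamma)>0$ whenever $c_f\ne0$ for a factor $f$ that is not orthogonal to all the others.*

This bound covers the worst direction. In directions that are not aligned with $\theta$, the variance is close to that of the oracle.

**Theorem 5.2.** *Under the same conditions, for all $(\mu,\theta)$ and all $c$,*

$$\operatorname{Var}(c^\top\hat\theta^R)\le(1+3\varepsilon)\{1+\omega(c,\theta)^2\}\ v(c;\Gamma_\theta+\kappa\lambda I).$$

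*For a single effect, $c=u_{fi}$, the factor in braces may be omitted.*

We next show that, for functions of a bounded number of effects, no estimator has asymptotically smaller maximum risk. Consider a sequence of connected randomized designs with $k$ fixed and $p\to\infty$. Let $\tau_1,\dots,\tau_k$ be positive, and put

$$\Gamma=\sum_f\tau_f^2P_f,\qquad\chi=\frac{\lambda_1}{\min_f\tau_f^2}.$$

Let $\psi=c_0\mu+\sum_fa_f^\top\theta_f$, where each $a_f$ has at most $s$ nonzero entries and $s$ is fixed. Put $c_f=P_fa_f$ and assume $c\neq0$. The $\tau_f$ and $\psi$ may vary along the sequence. Define

$$\Theta=\{(\mu,\theta):|\theta_f|^2\le p_f\tau_f^2\text{ for all }f\},\qquad\Theta_c=\{(\mu,\theta)\in\Theta:\omega(c,\theta)\le p^{-1/4}\}.$$

**Theorem 5.3.** *Take $\varepsilon=1/\log p$, and assume that*

*I. $\chi\log p/\sqrt p\to0$;*

*II. $c_0^2\operatorname{Var}(\hat\mu)=o\{v(c;\Gamma)\}$.*

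*Then, with the infimum taken over all estimators,*

$$\sup_{\Theta_c}\operatorname{Var}(c_0\hat\mu+c^\top\hat\theta^R)\ \sim\ \inf_{\hat\psi}\ \sup_{\Theta_c}E(\hat\psi-\psi)^2\ \sim\ v(c;\Gamma).$$

*If $\psi$ is a single effect, the same holds with $\Theta$ in place of $\Theta_c$.*

**Remarks:**

1. The estimator uses neither the $\tau_f$ nor $\psi$. Theorem 5.3 is an analogue, for individual effects, of the theorem of Pinsker (1980). It shows that unbiasedness and covariance domination cost nothing in asymptotic minimax risk.

2. Use $\hat\theta^S$ until $p$ is large enough for $\varepsilon=1/\log p$ to be allowed, and $\hat\theta^R$ afterwards. This procedure has the finite-sample guarantees for all $r_f\ge4$, as well as the optimality in Theorem 5.3.

3. Condition I allows sparse tables and, for fixed $\tau_f$, allows $\lambda_1$ to grow almost as fast as $\sqrt p$. This is comparable to the rate of weak connectivity allowed by Cheng, Ho and Schorfheide (2025) for compound loss. The number of large eigenvalues of $\Sigma$ is unrestricted.

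4. Condition II is automatic for contrasts. It also holds for cell means if the levels of each factor are equally replicated. In that case $\operatorname{Var}(\hat\mu)=\sigma^2/N$, and with $H=H(\Gamma)$,
$$|c|^4=\langle I+H,I\rangle^2\le\|I+H\|_\Sigma^2\,\|I\|^2_{\Sigma^{-1}}\le v(c;\Gamma)\,\frac{|c|^2N}{p\sigma^2}.$$

**Example 5.4** (Unbounded gain). Represent a two-way design by the bipartite graph whose edges are the observations. Take $\ell^4$ paths of even length $\ell$ that start at a common row and are otherwise disjoint. Then $p\sim\ell^5/2$. Fix $\sigma$ and $\tau_1=\tau_2=\tau$, and let $\ell\to\infty$.

The graph is a tree. The coefficient of an edge in $c^\top X$ is a signed sum of the at most $\ell$ entries of $c$ that lie beyond it on its path. Hence $\lambda_1\le\sigma^2\ell^2$, and Condition I holds.

Given the design, the least squares variance of a difference of two row effects is $\sigma^2$ times the distance between the rows. Its average over the randomization is asymptotic to $\sigma^2\ell$. On the other hand, the difference of two observations, one drawn at random from each row, has mean squared error at most $2(\sigma^2+\tau^2)$ on $\Theta$. This bounds the minimax risk. By Theorem 5.3, the variance under $\hat\theta^R$ is at most $2(\sigma^2+\tau^2)+o(1)$ on $\Theta_c$.

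The relative efficiency therefore tends to infinity. By Theorem 5.1, for large $\ell$ no linear function is estimated worse than by least squares at any parameter value.

## 6. Other Random Designs

Permutation symmetry gives the sharp results above. For the existence of an improvement, it is enough that the design varies in sufficiently many directions.

**Theorem 6.1.** *Let $S$ be an observed random positive definite $d\times d$ matrix with known law and finite mean, and let $X\mid S\sim N_d(\theta,S)$. Suppose that $d\ge3$ and that the law of $S$ is not concentrated on an affine hyperplane of the symmetric matrices. Then there is an unbiased estimator $\hat\theta$ such that $\operatorname{Cov}(X)-\operatorname{Cov}(\hat\theta)$ is positive definite for every $\theta$.*

This covers normal linear regression with known error variance and $d\ge3$ coefficients, whenever the design matrix has a known Lebesgue density and least squares has finite variance.

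*Proof of Theorem 6.1.* Choose $\lambda$ so large that, given $A=\{S\preceq\lambda I\}$, the covariance operator $\mathcal C$ of $S$ is invertible on the symmetric matrices. The bounded matrix $M=1_A\,\mathcal C^{-1}(S-E[S\mid A])/P(A)$ satisfies

$$EM=0,\qquad E[M_{ij}S_{lm}]=\tfrac12(\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}).$$

Put $L=2M-(\operatorname{tr}M)I$. For any fixed matrix $J$ and vector $c$,

$$E[c^\top LJSc]=(c^\top Jc+|c|^2\operatorname{tr}J)-c^\top Jc=|c|^2\operatorname{tr}J.$$

On $A$, let $Y=X+W$ with $W\sim N(0,\lambda I-S)$, and set $\hat\theta=X-aL\,E_W[Y/|Y|^2]$. Off $A$, set $\hat\theta=X$. On $A$ the conditional law of $Y$ given $S$ is $N(\theta,\lambda I)$, so $\hat\theta$ is unbiased.

Let $m(\theta)$ be the mean of $|Y|^{-2}$ under this law, and let $C=E\|L\|_F^2$. Stein's identity and the last display give

$$\operatorname{Var}(c^\top\hat\theta)-\operatorname{Var}(c^\top X)\le\{-2a(d-2)+a^2C\}\,|c|^2m(\theta).$$

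Take $a=(d-2)/C$. □

## 7. Concluding Remarks

Non-orthogonality is what makes shrinkage difficult in a fixed unbalanced layout. In a randomized layout with at least four levels per factor, it is exactly the condition under which some contrasts can be improved while none is harmed.

The guarantees average over the assignment of labels. Conditionally on the observed design our estimators are biased, as any improvement on least squares must be. The results do not apply when the counts depend on the effects, as they do in several examples of Weinstein (2015). We also do not claim to beat a tuned BLUP in the compound loss for which it was tuned.

The constant in Definition 4.1 is conservative, and we have not studied how to tune $\hat\theta^R$ in small tables. Unknown $\sigma^2$ and non-normal errors are not treated. It would also be interesting to know whether covariance domination is compatible with an oracle that knows the whole empirical distribution of each factor's effects.

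## Appendix: Proofs

**Proof of Lemma 2.1.** The vectors $\pi_f^\top c_f$ are independent, with mean zero and covariance $|c_f|^2P_f/p_f$. This gives (a).

For the rest we use Schur's orthogonality relations. Matrix coefficients of inequivalent irreducible representations of a finite group are orthogonal. In an absolutely irreducible real orthogonal representation of dimension $n$, with inner product $(\cdot,\cdot)$,

$$E[(\pi A,B)(\pi A',B')]=(A,A')(B,B')/n.$$

We also use standard facts about the symmetric group on $r\geq4$ letters (see Diaconis, 1988). The following are absolutely irreducible, nontrivial and mutually inequivalent:

* the centered vectors, with partition $(r-1,1)$ and dimension $r-1$;
* the symmetric doubly centered matrices with zero diagonal, with partition $(r-2,2)$ and dimension $r(r-3)/2$;
* the antisymmetric doubly centered matrices, with partition $(r-2,1,1)$ and dimension $(r-1)(r-2)/2$.

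Under the product of the $k$ groups, $\mathcal H$ is the sum of the last two spaces for each factor and of the absolutely irreducible spaces $V_f\otimes V_g$, $f\ne g$. Its complement among matrices on $\mathbb R\oplus V$ is spanned by the intercept row, the intercept column and the $u_{fi}u_{fi}^\top$. The complement thus contains only trivial representations and copies of the $V_f$. None of these occurs in $\mathcal H$, which proves (b).

For (c), write $\omega=\omega(c,x)$. The contributions to $c^\top H_\pi x$ of the diagonal blocks and of the unordered pairs $\{f,g\}$ are mutually uncorrelated. A pair contributes second moment

$$\frac{\|H_{fg}\|_F^2|c_f|^2|x_g|^2+\|H_{gf}\|_F^2|c_g|^2|x_f|^2+2\operatorname{tr}(H_{fg}H_{gf})(c_f^\top x_f)(c_g^\top x_g)}{p_fp_g}.$$

The third term of the numerator is at most $\omega^2$ times the sum of the first two.

The symmetric and antisymmetric parts of $c_fx_f^\top$ have squared norms $\{|c_f|^2|x_f|^2\pm(c_f^\top x_f)^2\}/2$. Both irreducible components of a diagonal block have dimension at least $r_f(r_f-3)/2$. That block therefore contributes at most

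$$(1+\omega^2)\frac{\|H_{ff}\|_F^2|c_f|^2|x_f|^2}{r_f(r_f-3)}.$$

Since $p_f^2/\{r_f(r_f-3)\}\le1+\eta$, summation gives (c). Finally, if $c=u_{fi}$, then $c^\top H_\pi c=0$. We may then replace $x$ by its component orthogonal to $c$, which does not increase $\Gamma_x$. □

In the next three proofs $\varepsilon$ and $\kappa$ are as in Definition 4.1. Thus $\kappa\le1$, $\sqrt p\ge120$ and $\eta\le2/p\le\varepsilon/3600$. Write $\bar\Gamma=\sum_g\bar\gamma_gP_g$.

**Lemma A.1.** *The variable $\xi=\max_g|\log(\hat\gamma_g/\bar\gamma_g)|$ satisfies $Ee^{2\xi}\le e^{\varepsilon/5}$ and $E(e^\xi-1)^2\le\varepsilon^2/8$.*

*Proof.* Let $h(x)=(x^2-1)_++\kappa$ for $x\geq0$. For $x\ge1$ we have $h(x)\ge\kappa x^2$, so $\log h$ is Lipschitz with constant $2/\kappa$. Put $R_g=|Y_g|/\sqrt\lambda$ and $\bar R_g=(ER_g^2)^{1/2}$. Then

$$\frac{\hat\gamma_g}{\bar\gamma_g}=\frac{h(R_g/\sqrt{p_g})}{h(\bar R_g/\sqrt{p_g})}.$$

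Hence $\xi\le2\rho U$, where $\rho=\varepsilon/(30k)$ and $U=\max_g|R_g-\bar R_g|$.

Each $R_g$ is a 1-Lipschitz function of a standard normal vector. Gaussian concentration gives $\operatorname{Var}R_g\le1$ and $Ee^{\pm(R_g-ER_g)}\le e^{1/2}$. Thus $|\bar R_g-ER_g|\le1$, and $Ee^U\le2ke^{3/2}\le9k$.

By Jensen's inequality and $k\ge2$, we have $Ee^{2\xi}\le(9k)^{4\rho}\le e^{\varepsilon/5}$. By convexity, $e^\xi-1\le4\rho e^{U/2}$. Therefore $E(e^\xi-1)^2\le144k\rho^2\le\varepsilon^2/8$. □

**Proof of Theorem 5.1.** Write $\widehat H=H(\widehat\Gamma)$, $\hat q=q(\widehat\Gamma)$ and $\bar q=q(\bar\Gamma)$. Since $\widehat H$ is a function of $Y$, we have $E[\widehat H_\pi\widetilde X\mid Y]=E[\widehat H_\pi\mid Y]\,\theta=0$. This proves unbiasedness.

Apply (2.4) to $G=c^\top\widehat H_\pi\widetilde X$. This is allowed because $H(\Gamma)$ and its derivatives are bounded on $\{\min_g\gamma_g\ge\kappa\lambda\}$. Let $\dot H_g\in\mathcal H$ be the derivative of $H(\Gamma)$ in $\gamma_g$ at $\widehat\Gamma$. After integrating out $\widetilde X$, the right side of (2.4) is $E(T_1+T_2+T_3)$, where

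$$T_1=2E[\tilde c^\top\Omega_\pi\widehat H_\pi^\top c\mid Y],\qquad T_2=E[G^2\mid Y],$$

$$T_3=2\sum_gE\big[(\tilde c^\top\Omega_\pi\nabla\hat\gamma_g)\,(c^\top(\dot H_g)_\pi\theta)\mid Y\big].$$

Given $Y$, the permutation is still uniform, so Lemma 2.1 applies to each term. We will use the inequality $\Gamma_\theta\preceq e^\xi\widehat\Gamma/(1+\varepsilon)$.

*The terms $T_1$ and $T_2$.* Lemma 2.1(a) and (4.3) give

$$T_1=-2\hat q=-2\|\widehat H\|_\Sigma^2-2\|\widehat H\|_{\widehat\Gamma}^2.$$

Lemma 2.1(a,c) and the bound on the covariance of $\widetilde X$ give

$$T_2\le\tfrac32\|\widehat H\|_\Sigma^2+2(1+\eta)\frac{e^\xi}{1+\varepsilon}\|\widehat H\|_{\widehat\Gamma}^2.$$

Both $1/2$ and $2-2/(1+\varepsilon)$ are at least $\varepsilon$. Consequently,

$$T_1+T_2\le-\varepsilon\hat q+2\{(1+\eta)e^\xi-1\}\hat q. \tag{A.1}$$

*The term $T_3$.* By Lemma 2.1(b), we may replace $\Omega$ by $\Omega^\circ=\Sigma^\circ$. Since $\nabla\hat\gamma_g\in V_g$, Cauchy–Schwarz and Lemma 2.1(c) yield

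$$T_3\le4(1+\eta)\sum_g\frac{|\nabla\hat\gamma_g|}{\sqrt{p_g}}\ \|\Sigma^\circ P_g\|_I\ \|\dot H_g\|_{\Gamma_\theta}. \tag{A.2}$$

We bound the three factors in turn. First, $\hat\gamma_g\ge(1+\varepsilon)\kappa\max(|Y_g|^2/p_g,\lambda)$, so

$$\frac{|\nabla\hat\gamma_g|}{\sqrt{p_g}}\le\frac{2(1+\varepsilon)|Y_g|}{p_g^{3/2}}\le\frac2p\Big\{\frac{(1+\varepsilon)\hat\gamma_g}{\kappa}\Big\}^{1/2}.$$

Second, pair (4.1) with $A=\Sigma^\circ P_g\in\mathcal H$. This gives

$$\|A\|_I^2=\langle A,\Sigma\rangle=-\langle A,\widehat H(\Sigma+\widehat\Gamma)\rangle\le(\lambda_1+\hat\gamma_g)^{1/2}\|A\|_I\,\hat q^{1/2}.$$

Hence $\|\Sigma^\circ P_g\|_I^2\le4\hat\gamma_g\hat q/(3\kappa)$.

Third, differentiating (4.1) gives $\{\dot H_g(\Sigma+\widehat\Gamma)\}^\circ=-\widehat HP_g$. Pairing with $\dot H_g$, we obtain

$$\|\dot H_g\|^2_{\widehat\Gamma}\le-\langle\dot H_g,\widehat HP_g\rangle\le\hat\gamma_g^{-1}\|\dot H_g\|_{\widehat\Gamma}\,\hat q^{1/2}.$$

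Hence $\|\dot H_g\|_{\Gamma_\theta}\le\{e^\xi\hat q/(1+\varepsilon)\}^{1/2}/\hat\gamma_g$.

Substituting the three bounds in (A.2) gives

$$T_3\le\frac{10k}{\kappa p}e^{\xi/2}\hat q\le\frac{\varepsilon}{360}e^{\xi/2}\hat q. \tag{A.3}$$

*Conclusion.* By (4.4), $e^{-\xi}\bar q\le\hat q\le e^\xi\bar q$. Lemma A.1 and Jensen's inequality give $Ee^{-\xi}\ge e^{-\varepsilon/10}$. Combining (A.1) and (A.3),

$$E(T_1+T_2+T_3)\le\bar q\Big[-\varepsilon e^{-\varepsilon/10}+2\{(1+\eta)e^{\varepsilon/5}-1\}+\frac{\varepsilon}{360}e^{\varepsilon/5}\Big].$$

For $\varepsilon\le1/2$, the bracket is at most $(-0.95+0.43+0.01)\varepsilon\le-\varepsilon/2$.

Finally, if $\bar q=0$ and $c_f\ne0$, then $P_fH(\bar\Gamma)=0$. By (4.1), $P_f\Sigma^\circ=0$, so $f$ is orthogonal to all other factors by (2.2). □

**Proof of Theorem 5.2.** Put $\bar H=H(\bar\Gamma)$, $\Delta=\widehat H-\bar H$, $\bar v=v(c;\bar\Gamma)$ and $\omega=\omega(c,\theta)$. Since $E_W\widetilde X=X$,

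$$\hat\theta^R-\theta=\{(I+\bar H_\pi)X-\theta\}+E_W[\Delta_\pi\widetilde X].$$

Note that $(1+\eta)\Gamma_\theta\preceq\bar\Gamma$. By Lemma 2.1, the second moment of the first term in direction $c$ is

$$\|I+\bar H\|_\Sigma^2+E(c^\top\bar H_\pi\theta)^2\le(1+\omega^2)\bar v.$$

Here $\omega$ may be replaced by $0$ if $c=u_{fi}$.

Subtracting the two versions of (4.1) gives $\{\Delta(\Sigma+\widehat\Gamma)\}^\circ=\bar H(\bar\Gamma-\widehat\Gamma)$. Pairing with $\Delta$, we find

$$\|\Delta\|^2_{\Sigma+\widehat\Gamma}\le(e^{\xi/2}-e^{-\xi/2})\,\|\Delta\|_{\widehat\Gamma}\,\|\bar H\|_{\bar\Gamma}.$$

Therefore

$$\|\Delta\|_{\Sigma+\bar\Gamma}\le e^{\xi/2}\|\Delta\|_{\Sigma+\widehat\Gamma}\le(e^\xi-1)\bar v^{1/2}.$$

Conditioning on $Y$ and using Lemmas 2.1 and A.1,

$$E(c^\top\Delta_\pi\widetilde X)^2\le2E\|\Delta\|^2_{\Sigma+\bar\Gamma}\le\varepsilon^2\bar v/4.$$

Minkowski's inequality gives $\operatorname{Var}(c^\top\hat\theta^R)\le(1+\omega^2)(1+\varepsilon/2)^2\bar v$. The theorem follows from (4.4) and $(1+\varepsilon/2)^2(1+\varepsilon)\le1+3\varepsilon$. □

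**Proof of Theorem 5.3.** Write $v=v(c;\Gamma)$, $H=H(\Gamma)$ and $\tau=\min_f\tau_f$.

*Upper bound.* On $\Theta$ we have $\Gamma_\theta+\kappa\lambda I\preceq(1+3\kappa\chi)\Gamma$, and $\kappa\chi\to0$ by Condition I. Theorem 5.2 and (4.4) give $\operatorname{Var}(c^\top\hat\theta^R)\le(1+o(1))v$ uniformly on $\Theta_c$, and uniformly on $\Theta$ for a single effect. By Condition II and Minkowski's inequality, adding $c_0\hat\mu$ does not change this bound.

It remains to prove that the minimax risk on $\Theta_c$ is at least $(1-o(1))v$.

*The prior.* Put $\zeta=p^{-1/4}$ and $L_f=\sqrt{p_f}\,\tau_f$. Let $S_f$ be the span of the $u_{fi}$ with $a_{fi}\ne0$. It contains $c_f$ and has dimension at most $s$. Fix a smooth function $g$ supported in $[0,1]$ with $\int g^2=1$. Draw the following components independently, for all $f$.

* The component of $\theta_f$ in $S_f$ has i.i.d. orthonormal coordinates, with density $g^2$ rescaled to $[0,\zeta L_f/(2\sqrt s)]$.
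* The component in $V_f\cap S_f^\perp$ is spherically symmetric. Its length has density $g^2$ rescaled to $[(1-2\zeta)L_f,(1-\zeta)L_f]$.
* The intercept has density $g^2$ rescaled to a long interval.

Once $\zeta\le1/4$, this prior is supported in $\Theta_c$. Its Fisher information is block diagonal. The intercept block $J_0$ can be made arbitrarily small. Let $J$ be the block for $\theta$.

On $S_f$, $J$ is a scalar of order $(\zeta L_f)^{-2}=O(p^{-1/2}\tau_f^{-2})$. On $V_f\cap S_f^\perp$, of dimension $d\sim p_f$, it is also scalar. If $g_*^2$ denotes the density of the length, this scalar is

$$\frac1d\int\Big\{2g_*'(x)-\frac{d-1}{x}g_*(x)\Big\}^2dx\le\frac1{dL_f^2}\Big\{O(\zeta^{-1})+\frac{d}{1-2\zeta}\Big\}^2=\frac{1+o(1)}{\tau_f^2}.$$

In particular, $J\preceq(1+o(1))\Gamma^{-1}$.

*The information inequality.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. In a normal location model with information $\mathcal I$, take a smooth compactly supported prior with information $\mathcal J$. Then the Bayes risk for the linear function with coefficient vector $\tilde c$ is at least

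$$\tilde c^\top(\mathcal I+\mathcal J)^{-1}\tilde c\ \ge\ 2\tilde c^\top b-b^\top(\mathcal I+\mathcal J)b\qquad\text{for every }b.$$

Apply this given $\pi$, with $\mathcal I=\Omega_\pi^{-1}$ and

$$b=(b_0,b_V)=\Omega_\pi\big(0,\ (I+H_\pi)^\top c\big).$$

Since $E\pi^\top c=0$, we have $Eb_0=0$. Lemma 2.1(a) and (4.3) give $Ec^\top b_V=v$ and $Eb^\top\Omega_\pi^{-1}b=\|I+H\|_\Sigma^2$. Average over $\pi$ and let $J_0\to0$. The minimax risk is then at least

$$2v-\|I+H\|_\Sigma^2-E\,b_V^\top Jb_V. \tag{A.4}$$

*The last term.* By (4.1), the matrix $B=(I+H)\Sigma+H\Gamma$ is orthogonal to $\mathcal H$. It is therefore block diagonal, with $B_{ff}=P_f\operatorname{diag}(z_f)P_f$ for some vectors $z_f$, and

$$b_V=B_\pi c-\Gamma H_\pi^\top c.$$

As $H\Gamma\in\mathcal H$, the decomposition $(I+H)\Sigma=B-H\Gamma$ is orthogonal. Hence

$$E|B_\pi c|^2=\|B\|_I^2\le\|(I+H)\Sigma\|_I^2\le\lambda_1v.$$

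We now show that $B_\pi c$ lies almost entirely in $\bigoplus_fS_f$, where $J$ is small. If $\bar a_f$ is the mean of the entries of $a_f$, then

$$(B_\pi c)_f=P_f\operatorname{diag}(\pi_fz_f)a_f-\bar a_fP_f\pi_fz_f.$$

The first term lies in $S_f$. For $r_f\ge2s$, we have $\bar a_f^2\le s|a_f|^2/r_f^2\le2s|c_f|^2/r_f^2$. Also $\|B_{ff}\|_F^2\ge(1-2/r_f)|z_f|^2\ge|z_f|^2/2$. The component of $B_\pi c$ orthogonal to $\bigoplus_fS_f$ thus has squared length at most $4s\|B\|_I^2/p$. It follows that

$$E(B_\pi c)^\top J(B_\pi c)=O(p^{-1/2})\,\tau^{-2}\|B\|_I^2=O(\chi p^{-1/2})\,v=o(v).$$

Since $J\preceq(1+o(1))\Gamma^{-1}$, we also have

$$E\,c^\top H_\pi\Gamma J\Gamma H_\pi^\top c\le(1+o(1))\|H\|_\Gamma^2.$$

By Minkowski's inequality, $Eb_V^\top Jb_V\le\|H\|_\Gamma^2+o(v)$. In view of (4.2), the bound (A.4) is at least $v-o(v)$. □
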